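# *Helm*: The Price of Learning a Synchronization Scheme for Hierarchical Federated Learning Is an h-Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (HFL) places edge servers between the devices and the cloud, and recent systems learn a synchronization frequency for each edge. However, it has not been known what such learning can achieve. In this paper, we answer this question for smooth convex losses and arbitrary non-IID data, up to logarithmic factors. Suppose that edge $j$ would need $r_j$ contacts with the cloud if the smoothness of every cluster were known. Let $h$ be the largest integer such that $h$ edges have $r_j\ge h$. We design *Helm*, which knows no smoothness constant, contacts each edge $\tilde O(r_j+h)$ times, and uses a near-optimal number of rounds. We prove a matching lower bound on total contacts for randomized schemes with arbitrary messages and query points. With $M$ edges, learning can save a factor $\tilde\Theta(M)$ over every contact pattern chosen in advance. It can also be forced to lose a factor $\tilde\Theta(\sqrt M)$, and no more, against a scheme that knows the clusters.

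## 1 Introduction

Federated learning [2] trains one model on data that stay on many devices. HFL [3] makes this scale by grouping the devices under edge servers, which report to a cloud. Cloud links are costly and clusters hold different data, so the edges should not all be treated alike. Qi *et al.* [1] proposed to learn per-edge aggregation frequencies. Their system, *Arena*, uses reinforcement learning and performs well on a testbed. It leaves open how much any learner can gain, and how close it can come to a designer who knows the clusters beforehand.

Optimization theory offers two partial answers. If the smoothness constants are known, non-uniform sampling exploits their differences [4]–[7]. If they are unknown, accelerated parameter-free methods adapt to the largest one [8]. To our knowledge, it has been open whether the benefit of non-uniform frequencies survives when they must be learned.

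We show that it survives in part, and that the loss is governed by Hirsch's h-index [9]. Let cluster $j$ have smoothness $L_j$, let $\mu$ be the regularization weight, and put $r_j=\sqrt{L_j/\mu}$. When the two largest $r_j$ are comparable, the optimal total number of edge–cloud contacts is as follows.

| Who chooses the edges to contact | Contacts |
|---|---|
| A pattern chosen in advance | $\tilde\Theta(M\max_j r_j)$ |
| **A learner** | $\tilde\Theta(\sum_j r_j+Mh)$ |
| A designer who knows each $L_j$ | $\tilde\Theta(\sum_j r_j)$ |

The middle row is our main result. Our contributions are the following.

- We propose *Helm*, an **h**-ind**e**x **l**earned synchronization sche**m**e. It attains the middle row edge by edge, for both cloud contacts and edge aggregations, with near-optimal rounds.
- We prove that no learner does better, even one that knows the list of constants and lacks only their assignment to edges.
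- We deduce that the known rates of accelerated importance sampling cannot be attained without the individual constants. The gap is polynomial in $M$.

Section 2 gives the background and motivation. Section 3 designs and analyzes *Helm*. Section 4 evaluates it through lower bounds. Section 5 reviews related work, and Section 6 concludes.

## 2 Background and Motivation

In this section, we fix the model and describe the obstacles to learning.

### 2.1 Hierarchical Federated Learning

There are $M\ge2$ edges. Let $f_j:\mathbb R^d\to\mathbb R$ be the loss of cluster $j$, weighted by its share of the data. The goal is to minimize
$$F(x)=\sum_{j=1}^M f_j(x)+\frac\mu2\|x\|^2,\qquad \mu>0 .$$
We write $x^*$ for the minimizer, $F^*=F(x^*)$ and $\Delta=F(0)-F^*$.

An *edge aggregation* at $x$ collects $f_j(x)$ and $\nabla f_j(x)$ from the devices of cluster $j$. This is the only access to $f_j$. In a *round*, the cloud sends messages to a set of edges of its choice. Each chosen edge performs some edge aggregations and replies. One edge taking part in one round is a *contact*.

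Let $D_j(a,b)=f_j(a)-f_j(b)-\langle\nabla f_j(b),a-b\rangle$. A convex $L_j$-smooth function satisfies [10]
$$\frac{\|\nabla f_j(a)-\nabla f_j(b)\|^2}{2L_j}\le D_j(a,b)\le\frac{L_j}2\|a-b\|^2. \tag{1}$$

### 2.2 How Unknown Smoothness Affects HFL

By enlarging the constants, we may assume $L_j\ge\mu$. We call $r_j=\sqrt{L_j/\mu}$ the *demand* of edge $j$, and set
$$\kappa=\sum_j r_j^2,\qquad h=\max\{k\in\mathbb N:\text{at least }k\text{ edges have }r_j\ge k\}.$$

The natural learner guesses each $L_j$ and doubles a guess when it is refuted. This meets two obstacles. First, a rarely sampled edge can spoil the gradient estimates without ever refuting its guess. Second, restarting an accelerated method after each refutation multiplies the cost by the number of refutations. We therefore need a scheme in which a lack of progress identifies a responsible edge, and in which a mistake wastes only a short step.

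## 3 Helm Design

*Helm* proceeds by *attempts*. An attempt either takes one certified accelerated step or ends with an *alarm*, which proves that some edge was underestimated. The only inputs are $\mu$ and the target accuracy $\varepsilon$.

### 3.1 State

The cloud stores two models $w,z$ and estimates $\hat L_1,\dots,\hat L_M$, all initially zero. Let $H\ge2$ be the smallest power of two such that at most $H$ edges have $\hat L_j>\mu H^2$. An attempt uses
$$\alpha=\frac1H,\quad \lambda=\mu H^2,\quad \Lambda_j=\max\{\lambda,\hat L_j\},\quad Q=\sum_j\frac{\Lambda_j}\lambda,\quad \delta=\frac{\alpha\varepsilon}{2M},\quad y=(1-\alpha)(w+\alpha z).$$

### 3.2 Profiling Module

We replace each loss by one whose smoothness is known, whether or not the estimate is right:
$$\varphi_j(x)=\min_p\Big\{f_j(p)+\langle\nabla f_j(w),x-p\rangle+\frac{\Lambda_j}2\|x-p\|^2\Big\}.$$
This is a Moreau envelope plus a linear function, so it is convex and $\Lambda_j$-smooth. The minimizer $p$ is characterized by
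$$\nabla f_j(p)=\nabla f_j(w)+\Lambda_j(x-p), \tag{2}$$
and $\nabla\varphi_j(x)=\nabla f_j(p)$. Since $x\mapsto p$ is nonexpansive, $\varphi_j$ is also $L_j$-smooth. Moreover, $\nabla\varphi_j(w)=\nabla f_j(w)$.

To answer a *probe* at $x$, edge $j$ sets $p^0=w$ and iterates
$$p^{i+1}=x-\big(\nabla f_j(p^i)-\nabla f_j(w)\big)/\Lambda_j,\qquad i=0,\dots,\gamma .$$
Let $\rho_j=p^{\gamma+1}-p^\gamma$. If $\|\rho_j\|>2^{-\gamma}\|x-w\|$, the edge raises an alarm. Otherwise it returns $\hat g_j(x)=\nabla f_j(p^\gamma)$. By (2), this vector equals $\nabla\varphi_j(x-\rho_j)$, so
$$\|\hat g_j(x)-\nabla\varphi_j(x)\|\le2^{-\gamma}\Lambda_j\|x-w\|. \tag{3}$$

### 3.3 Action

The cloud approximately minimizes
$$\Phi(x)=\sum_j\varphi_j(x)+\frac\lambda2\|x-y\|^2 .$$
*Trial $K$* guesses that $\Phi$ is $\bar L$-smooth with $\bar L=4^K\lambda$. Let $n$ be the least positive integer with $2^n\ge16Q4^K\|\nabla\Phi(w)\|^2/(\lambda\delta)$, and set
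$$\gamma=n+5K+16+\lceil\log_2Q\rceil,\qquad A=12\cdot2^K,\qquad \eta=\frac A{288K\bar L},\qquad T=144K2^K,$$
$$\beta_k=1-2^{-k},\qquad c(i)=1+\frac1K\sum_{k=0}^{K-1}\beta_k^{\,i},\qquad \pi_{jk}=\min\{1,4^k\Lambda_j/\bar L\}.$$

The trial runs $n$ epochs. The first starts at $w$, and each later one starts at the previous output. An epoch starting at $x_0$ sets anchors $a^0=\dots=a^K=x_0$. For $t=1,\dots,T$, it does the following.

1. Put $s_t=x_0-\eta\sum_{i<t}c(t-i)g_i$. Define the convex combination $q_t$ by
$$q_t-s_t=\sum_{k=0}^K A2^{-k}(a^k-q_t). \tag{4}$$
Write $v^0=q_t$, and $v^k=a^k$ for $k\ge1$.
2. For each $k<K$ with $2^k\mid t-1$, sample every edge independently with probability $\pi_{jk}$. In one round, compute
$$G^k=\sum_{j\text{ sampled}}\big(\hat g_j(v^k)-\hat g_j(v^{k+1})\big)/\pi_{jk}.$$
If $2^K\mid t-1$, also compute $G^K=\sum_j\hat g_j(v^K)$. The other $G^k$ keep their values.
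3. Put $g_t=\lambda(q_t-y)+\sum_{k=0}^KG^k$ and $a^0\leftarrow q_t-(8\eta/A)g_t$. For each $1\le k\le K$ with $2^k\mid t$, replace $a^k$ by the mean of the last $2^k$ points $q_i$.

The epoch outputs the mean of $q_1,\dots,q_T$. We call the last output $\hat x$.

### 3.4 Feedback

Every edge is probed at $\hat x$. Let $x_j$ be its point $p^\gamma$ and $\rho_j$ its residual. With $\bar g=\sum_j\nabla f_j(x_j)$, the cloud proposes
$$z^+=(1-\alpha)z-\alpha\bar g/\mu,\qquad w^+=(1-\alpha)w+\alpha z^+=y-\bar g/\lambda .$$
Edge $j$ forms $\omega_j=w^+-\hat x+\rho_j$ and checks two conditions:
$$\Lambda_j\|\omega_j\|^2\le\delta, \tag{5}$$
$$D_j(w^+,x_j)\le\tfrac12D_j(w,x_j)+\delta. \tag{6}$$
Condition (5) tests the trial, and condition (6) tests the estimate $\Lambda_j$.

### 3.5 Workflows

**Step 1.** Contact all edges and set $P=\|\nabla F(0)\|^2/\mu$.

**Step 2.** If $P\le\varepsilon/2$, output $w$. Otherwise begin an attempt by computing the quantities of Section 3.1 and collecting all $\nabla f_j(w)$.

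**Step 3.** Run trials $K=1,2,\dots$ until (5) holds for every edge.

**Step 4.** Every edge that violates (6) raises an alarm. If there is none, set $(w,z,P)\leftarrow(w^+,z^+,(1-\alpha)P)$ and return to Step 2.

**Step 5.** Whenever an edge $j$ raises an alarm in Step 3 or 4, abandon the attempt, set $\hat L_j\leftarrow2\Lambda_j$, and return to Step 2. The pair $(w,z)$ is kept.

### 3.6 Convergence Analysis of Helm

**Assumption 1**: Each $f_j$ is convex.

**Assumption 2**: Each $f_j$ is $L_j$-smooth for some unknown $L_j\ge\mu$.

No similarity between clusters is assumed. Put $\ell=\log(2+\kappa+\Delta/\varepsilon)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

**Theorem 1.** *Helm stops almost surely, and its output always satisfies $F(w)-F^*\le\varepsilon$. Each contact carries $O(1)$ vectors. In expectation:*

*(a) edge $j$ has $O((r_j+h)\ell^5)$ contacts and $O((r_j+h)\ell^6)$ edge aggregations;*

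*(b) there are $O(\sqrt\kappa\,\ell^4)$ rounds;*

*(c) for every set $S$ of edges, $O\big(\ell^5\sqrt{\sum_{j\in S}(r_j^2+h^2)}\big)$ rounds involve a member of $S$.*

**Proof.** Parts 1 and 2 are deterministic. Parts 3 and 4 analyze a trial, and Part 5 adds up the costs.

**Part 1: Accepted steps make progress.** Let $\Psi=F(w)-F^*+\frac\mu2\|z-x^*\|^2$. The function
$$\underline F(x)=F(x)-\sum_jD_j(x,x_j)$$
lies below $F$, and equals $\langle\bar g,x\rangle+\frac\mu2\|x\|^2$ up to a constant. The point $z^+$ minimizes the $\mu$-strongly convex function $\alpha\underline F(x)+\frac{\mu(1-\alpha)}2\|x-z\|^2$. Hence
$$\alpha\underline F(z^+)+\frac\mu2\|z^+-x^*\|^2\le\alpha F^*+\frac{\mu(1-\alpha)}2\|z-x^*\|^2 .$$
Adding $\underline F(w^+)\le(1-\alpha)\underline F(w)+\alpha\underline F(z^+)$ gives
$$\Psi^+\le(1-\alpha)\Psi+\sum_j\big[D_j(w^+,x_j)-(1-\alpha)D_j(w,x_j)\big].$$
By (6) and $\alpha\le1/2$, the sum is at most $\alpha\varepsilon/2$. Initially $\Psi\le2\Delta\le P$. So $\Psi\le P+\varepsilon/2$ throughout, which proves the accuracy claim. The potential does not depend on $H$ or on the estimates, so changing them loses no progress.

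**Part 2: Alarms are correct and few.** Suppose $L_j\le\Lambda_j/2$. The probe iteration is then a $\frac12$-contraction with $p^1-p^0=x-w$, so it raises no alarm. By the definition of $\rho_j$,
$$w^+-x_j=\omega_j+\big(\nabla f_j(x_j)-\nabla f_j(w)\big)/\Lambda_j .$$
Both sides of (1) now give
$$D_j(w^+,x_j)\le L_j\|\omega_j\|^2+\frac{2L_j^2}{\Lambda_j^2}D_j(w,x_j),$$
so (5) implies (6). An alarm therefore proves $L_j>\Lambda_j/2$, and $\hat L_j<4L_j$ always holds.

If $H'\ge2(h+1)$, then $\hat L_j>\mu H'^2$ forces $r_j>h+1$, which holds for at most $h$ edges. Thus $H<4(h+1)\le8h$. Since $H$ never decreases, it takes $O(\ell)$ values.

Fix one value of $H$. Because $\|\nabla F(0)\|^2\le2\mu(\kappa+1)\Delta$, there are $O(H\ell)$ accepted attempts with this value. An alarm doubles $\Lambda_j$ and leaves $\hat L_j>\mu H^2$. So, apart from the last attempt with this value, alarms come from at most $H$ edges. Each of them raises $O(\ell)$ alarms. In total, there are $O(H\ell)$ attempts with this value of $H$.

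**Part 3: One epoch.** Assume $\bar L\ge\mu\kappa+\lambda$, so that $\Phi$ is $\bar L$-smooth. Consider an idealized trial in which a probe that would raise an alarm instead returns the exact solution of (2), with $\rho_j=0$. It agrees with the real trial until the first alarm, and (3) always holds in it.

Let $u$ minimize $\Phi$. Put $e(x)=\Phi(x)-\Phi(u)$, $\nu=2^{-n}$, and
$$d_\Lambda(a,b)^2=\sum_j\|\nabla\varphi_j(a)-\nabla\varphi_j(b)\|^2/\Lambda_j .$$
This is a pseudometric. Applying (1) to each $\varphi_j$ gives
$$\langle\nabla\Phi(b),a-b\rangle\le e(a)-e(b)-\tfrac12d_\Lambda(a,b)^2. \tag{7}$$

A subscript $t$ denotes the value used at step $t$. Write
$$\zeta_t=g_t-\nabla\Phi(q_t)=\sum_{k<K}\xi_t^k+b_t ,$$
where $\xi_t^k$ is the sampling error that $G^k$ would have with exact gradients, and $b_t$ collects the errors (3). Cut $1,\dots,T$ into consecutive *$k$-blocks* of length $2^k$. On each such block, $v^k$, $v^{k+1}$ and $\xi^k$ are constant, and $\xi^k$ has mean zero given the steps before the block.

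Independence of the sampling gives $\mathbb E\|\xi_t^k\|^2\le4^{-k}\bar L\,\mathbb E\,d_\Lambda(v_t^k,v_t^{k+1})^2$. The triangle inequality through $q_t$ then yields
$$\mathbb E\sum_t\sum_{k<K}2^k\|\xi_t^k\|^2\le6\bar L\,\mathbb E\mathcal D,\qquad \mathcal D=\sum_t\sum_{k=1}^K2^{-k}d_\Lambda(a_t^k,q_t)^2. \tag{8}$$

*The anchors.* Convexity, (4) and (7) give
$$e(q_t)\le\langle\nabla\Phi(q_t),s_t-u\rangle+\sum_{k=0}^KA2^{-k}\big[e(a_t^k)-e(q_t)-\tfrac12d_\Lambda(a_t^k,q_t)^2\big].$$
For $k\ge1$, Jensen's inequality on each block and telescoping give $\sum_t2^{-k}[e(a_t^k)-e(q_t)]\le e(x_0)$. For $k=0$, the step $\theta=8\eta/A$ is at most $1/\bar L$, so
$$e(a_{t+1}^0)\le e(q_t)-\tfrac\theta2\|g_t\|^2+\theta\langle\zeta_t,g_t\rangle\le e(q_t)-\tfrac\theta4\|g_t\|^2+\theta\|\zeta_t\|^2 .$$
Summing over $t$, we obtain
$$\sum_te(q_t)\le2KAe(x_0)+\sum_t\Big[\langle g_t-\zeta_t,s_t-u\rangle-2\eta\|g_t\|^2+8\eta\|\zeta_t\|^2\Big]-\frac A2\mathcal D. \tag{9}$$

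*The momentum.* For $\beta\in[0,1]$, let $m_t=\beta m_{t-1}+g_t$ with $m_0=0$. Then
$$2\langle g_t,\beta m_{t-1}\rangle=\|m_t\|^2-\beta^2\|m_{t-1}\|^2-\|g_t\|^2 .$$
Use this for $\beta=1$ and for each $\beta_k$, writing $m_t^k$ in the latter case. For $\beta=1$, we also use $\langle m_T,x_0-u\rangle-\frac\eta2\|m_T\|^2\le\|x_0-u\|^2/(2\eta)$. Since $1-\beta_k^2\ge2^{-k}$,
$$\sum_t\langle g_t,s_t-u\rangle\le\frac{\|x_0-u\|^2}{2\eta}+\eta\sum_t\|g_t\|^2-\frac\eta{2K}\sum_t\sum_{k<K}2^{-k}\|m_t^k\|^2. \tag{10}$$

*The reused samples.* Fix $k<K$ and a $k$-block $I=\{t_0+1,\dots,t_1\}$. Put $C_i=\sum_{l=1}^{t_1-i}c(l)$, with empty sums equal to zero. Up to a vector determined before the block,
$$\sum_{t\in I}(s_t-u)=-\eta\sum_{i\in I}C_ig_i .$$
Substitute $g_i=m_i^k-\beta_km_{i-1}^k$. Up to another such vector, the right side becomes $-\eta\sum_{i\in I}(C_i-\beta_kC_{i+1})m_i^k$. Since $1\le c(l)\le2$, each coefficient
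$$C_i-\beta_kC_{i+1}=(C_i-C_{i+1})+2^{-k}C_{i+1}$$
lies in $[0,4]$. The predetermined vectors are uncorrelated with $\xi^k$, so
$$-\mathbb E\sum_{t\in I}\langle\xi_t^k,s_t-u\rangle\le4\eta\,\mathbb E\sum_{t\in I}\|\xi_t^k\|\|m_t^k\|\le\mathbb E\sum_{t\in I}\Big[\frac{\eta2^{-k}}{2K}\|m_t^k\|^2+8\eta K2^k\|\xi_t^k\|^2\Big]. \tag{11}$$

Insert (10) and (11) into (9), and use $\|\zeta_t\|^2\le2K\sum_k\|\xi_t^k\|^2+2\|b_t\|^2$. The terms in $m_t^k$ cancel. By (8), the terms in $\xi_t^k$ total at most $144\eta K\bar L\,\mathbb E\mathcal D=\frac A2\mathbb E\mathcal D$. This leaves
$$\mathbb E\sum_te(q_t)\le2KAe(x_0)+\frac{\|x_0-u\|^2}{2\eta}+\mathbb E\Big[\mathcal B-\eta\sum_t\|g_t\|^2\Big], \tag{12}$$
where $\mathcal B=\sum_t\big(\|b_t\|\|s_t-u\|+16\eta\|b_t\|^2\big)$.

*The probe errors.* By induction, $s_t$, $q_t$ and all $a_t^k$ lie within $2\eta\sum_{i<t}\|g_i\|$ of $x_0$. So they lie within
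$$R=\|x_0-u\|+\|w-u\|+2\eta\sum_t\|g_t\|$$
of both $u$ and $w$. Each edge contributes at most $2K+1$ probes to $g_t$, with weights at most $4^K$. By (3) and the choice of $\gamma$,
$$\eta\|b_t\|\le(2K+1)\eta\bar LQ2^{-\gamma}R\le\frac{\nu R}{24T^2}.$$
Hence
$$\mathcal B\le\frac{\nu R^2}{12T\eta}\le\frac\nu{4\eta}\big(\|x_0-u\|^2+\|w-u\|^2\big)+\eta\sum_t\|g_t\|^2 .$$
Now use $\|x-u\|^2\le2e(x)/\lambda$, $2KA=T/6$ and $2/(\eta\lambda)=T/3$ in (12). The output $x_1$ of the epoch satisfies
$$\mathbb E\,e(x_1)\le\tfrac12e(x_0)+\tfrac\nu3e(w). \tag{13}$$

**Part 4: One trial.** Keep the assumption of Part 3, and write $g=\|\nabla\Phi(w)\|$. Iterating (13) gives $\mathbb E\,e(\hat x)\le2\nu e(w)\le\nu g^2/\lambda$. By Markov's inequality, $e(\hat x)\le4\nu g^2/\lambda$ with probability at least $3/4$. In that case
$$\|\nabla\Phi(\hat x)\|\le3\cdot2^K\sqrt\nu\,g,\qquad\|\hat x-w\|\le3g/\lambda .$$
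Since $w^+-\hat x=-(\bar g+\lambda(\hat x-y))/\lambda$, inequality (3) gives
$$\|\omega_j\|\le\|\nabla\Phi(\hat x)\|/\lambda+(Q+1)2^{-\gamma}\|\hat x-w\|\le4\cdot2^K\sqrt\nu\,g/\lambda .$$
As $\Lambda_j\le Q\lambda$, the choice of $n$ yields (5) for all $j$. So, with probability at least $3/4$, the real trial either raises an alarm or passes (5). In both cases it is the last trial of the attempt.

**Part 5: The cost.** During any attempt, $\varepsilon/2<P\le\|\nabla F(0)\|^2/\mu$. Part 1 then bounds $\|w\|$, $\|z\|$ and $\|y\|$ by $3\|\nabla F(0)\|/\mu$. Also $H$, $M$ and $Q$ are $O(\kappa)$. Hence $n$ and $\gamma$ are $O(K+\ell)$.

Let $S$ be nonempty and $\Lambda(S)=\sum_{j\in S}\Lambda_j$. An epoch has at most $2T$ rounds. The expected number that involve $S$ is at most
$$T\sum_{k=0}^K2^{-k}\min\{1,4^k\Lambda(S)/\bar L\}\le4T\sqrt{\Lambda(S)/\bar L}=576K\sqrt{\Lambda(S)/\lambda}.$$

Let $K_0=O(\ell)$ be the first $K\ge1$ with $4^K\ge1+\kappa/H^2$. By Part 4, trial $K>K_0$ is reached with probability at most $4^{K_0-K}$. Given the past, an attempt therefore uses $O(\ell^2\sqrt{1+\kappa/H^2})$ rounds in expectation. Of these, $O(\ell^3\sqrt{\Lambda(S)/\lambda})$ involve $S$.

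By Part 2, $\Lambda_j/\lambda\le1+4r_j^2/H^2$. Multiply by the $O(H\ell)$ attempts for each $H$, and sum over the $O(\ell)$ values of $H\le8h\le8\sqrt\kappa$. This proves (b) and (c). Taking $S=\{j\}$ proves (a), because a contact uses $O(\gamma)$ edge aggregations. ∎

## 4 Evaluation

In this section, we evaluate *Helm* analytically by bounding the cost of every competing scheme.

### 4.1 System Settings

Fix $\mu,\varepsilon>0$ and a profile $r_1=r_2\ge r_3\ge\dots\ge r_M\ge1$. If the largest demand is unique, the lower bounds apply after reducing it to the second largest. Let $\mathcal C(r)$ contain all convex instances, in all dimensions, that have $\Delta\le100\varepsilon$ and smoothness constants at most $\mu r_1^2,\dots,\mu r_M^2$ in some order.

A scheme is *valid* if it meets two conditions.

1. On each instance of $\mathcal C(r)$, it finds an $\varepsilon$-optimal point with probability at least $2/3$.
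2. Its expected number of edge aggregations is bounded on $\mathcal C(r)$. The bound may be any finite number.

Schemes may be randomized, know $r$, query any points, and send messages of any length. We use three benchmarks.

- An *informed* scheme is told which edge has which demand.
- A *learned* scheme is not told, but chooses edges using everything it has observed.
- An *oblivious* scheme draws its sequence of contacted sets independently of the instance. Its local work and stopping time may still adapt. A scheme that involves every edge in every cloud round, as *Arena* does, has this contact pattern.

**Theorem 2.** *Up to universal constants, the worst-case expected cost of a valid scheme on $\mathcal C(r)$ is at least:*

*(a) $\sum_jr_j$ contacts and $\sqrt\kappa$ rounds, even if it is informed;*

*(b) $\sum_jr_j+Mh$ contacts if it is learned;*

*(c) $Mr_1$ contacts if it is oblivious.*

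### 4.2 Test on Hard Instances

**Proof of Theorem 2.** We build chains whose links become visible one at a time, and then choose which edges own the links.

**Part 1: The chains.** Let $\psi(0)=0$ and $\psi'(t)=\min\{1,(2t-1)_+\}$. A chain of length $n$ uses orthonormal directions $u_1,\dots,u_n$ and a scale $s=\sigma/n$. Put $x_k=\langle u_k,x\rangle/s$ and $b_k=\mu(n-k)(n-k+1)/2$. Its links are
$$-s^2b_0x_1\quad(\text{link }0),\qquad s^2b_k\,\psi(x_k-x_{k+1})\quad(\text{link }k,\ 1\le k<n).$$
Each link is convex, Lipschitz and $2\mu n^2$-smooth. Link $0$ is linear.

We use one or several chains, of lengths $n_c$ with $N=\sum_cn_c$. All $N$ directions form a uniformly random orthonormal system in $\mathbb R^d$. Choose $\sigma$ so that $\mu\sigma^2N=100\varepsilon$.

Each link is given to one edge, or split among several with nonnegative weights. No edge owns two consecutive links of a chain. Let $U_j$ be the sum of the shares of edge $j$. Its nonlinear links use disjoint directions, so its smoothness is at most that of its largest share. In each case below, this is at most half of the edge's allowance.

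Since $\psi'(1)=1$ and $b_{k-1}-b_k=\mu(n+1-k)$, the minimizer $x^*$ of $\sum_jU_j+\frac\mu2\|\cdot\|^2$ has $x_k^*=n+1-k$ in each chain. Only the linear links can be negative, so $\Delta\le\mu\sigma^2N=100\varepsilon$.

Suppose a point $x$ has $|x_k|\le1/4$ on the last $m_c$ directions of each chain $c$, where $\sum_cm_c\ge N/2$. Hölder's inequality gives
$$\frac\mu2\|x-x^*\|^2\ge\frac{3\mu\sigma^2}{32}\sum_c\frac{m_c^3}{n_c^2}\ge\frac{3\mu\sigma^2N}{256}>\varepsilon. \tag{14}$$

**Part 2: Distant queries.** Let $G>0$ be a common Lipschitz constant of the $U_j$, independent of $d$. For a large $B$, define
$$V(x)=2G\|x\|-3B,\qquad\chi(t)=\int_0^t\min\{1,\tau_+/B\}\,d\tau,\qquad f_j=U_j+\chi(V-U_j).$$
The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in both arguments, so $f_j$ is convex. We have $f_j=U_j$ when $\|x\|\le B/G$, and $f_j=V-B/2$ when $\|x\|\ge4B/G$.

From $\nabla f_j=(1-\chi')\nabla U_j+\chi'\nabla V$, the smoothness of $f_j$ exceeds that of $U_j$ by at most $2G^2/B+9G^2/B$. Choose $B$, independently of $d$, so that $11G^2/B\le\mu/2$ and $B/G>\|x^*\|+\sqrt{2\varepsilon/\mu}$. The instance then lies in $\mathcal C(r)$ and has the same minimizer. A query of norm above $4B/G$ reveals nothing, and an output of that norm fails.

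**Part 3: Directions are revealed in order.** Cap the number of edge aggregations at each edge at a value independent of $d$. By validity and Markov's inequality, a large enough cap changes the run with probability at most $0.01$.

Define an ideal run as follows. Initially no direction is *revealed*. If a round starts with $u_1,\dots,u_k$ revealed in a chain, then its links $0,\dots,k$ are *open* and the others are *closed*. Queries are answered as though the closed links were zero. If an owner of link $k$ is contacted, $u_{k+1}$ is revealed at the end of the round.

Fix the owners and the scheme's random choices. An ideal query of edge $j$ depends only on the revealed directions and on those in its own open links. Since $j$ owns no two consecutive links, none of these appears in its closed links. Conditionally on them, every other direction $u$ is uniform on a sphere in a subspace of dimension at least $d-N$. So a query $x$ of norm at most $4B/G$ has
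$$\mathbb E\langle u,x\rangle^2\le(4B/G)^2/(d-N).$$
The same holds for the output and each unrevealed direction.

For large $d$, Markov's inequality and a union bound show that all these coordinates satisfy $|x_k|\le1/4$, except with probability $0.01$. The closed links then have zero value and gradient at these queries, so the real and ideal runs coincide. By (14), success requires more than $N/2$ revealed directions.

Let $\mathcal E$ be the event that the runs coincide and more than $N/2$ directions are revealed. We have shown that $\Pr(\mathcal E)\ge0.6$. Below, $n(t)=\max\{1,\lfloor t/2\rfloor\}$, which is at least $t/4$.

**Part 4: Informed schemes.** For each $c\le M/2$, let edges $2c-1$ and $2c$ alternately own the links of a chain of length $n(r_{2c})$. A contact reveals at most one direction. On $\mathcal E$, there are more than $N/2\ge\sum_jr_j/24$ contacts.

For rounds, take one chain of length $n(\sqrt{\kappa/3})$. Split its even links among the odd-numbered edges and its odd links among the even-numbered edges, in proportion to $r_j^2$. Each group has $\sum r_j^2\ge\kappa/3$, so the allowances are respected. A round reveals at most one direction. This proves (a).

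**Part 5: Learned schemes.** Take one chain of length $n=n(h)\le M/2$. Give its links to distinct, uniformly random edges $o_0,\dots,o_{n-1}$. Assign the $n$ largest demands to these edges. Each of those demands is at least $h$.

Call *stage $k$* the part of the ideal run in which exactly $k$ directions are revealed. Fix the directions, the scheme's random choices, and $o_0,\dots,o_{k-1}$. Until $o_k$ is contacted in this stage, no answer depends on the remaining owners.

List the $M-k$ candidates in the order in which the scheme would first contact them in this stage if each in turn proved not to be $o_k$. Break ties by index, and put uncontacted candidates last. The position $X_k$ of $o_k$ in the list is uniform, so $\Pr(X_k\le M/100)\le1/50$. Completing the stage takes at least $X_k$ contacts.

By Markov's inequality, with probability at least $0.96$, at least half of the first $\lceil n/2\rceil$ stages have $X_k>M/100$. On $\mathcal E$, all these stages are completed. Hence there are at least $Mn/400$ contacts with probability at least $0.56$. Together with (a), this proves (b).

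**Part 6: Oblivious schemes.** Let a uniformly random ordered pair of edges alternately own a chain of length $n=n(r_1)$. On $\mathcal E$, the first owner is contacted at least $n/4$ times. At most $M/10$ edges appear that often among the first $Mn/40$ scheduled contacts, and the schedule is independent of the owner. So there are more than $Mn/40$ contacts with probability at least $1/2$. This proves (c). ∎

### 4.3 Impact of Learning

All three bounds are attained up to logarithms.

- Theorem 1 attains (b), together with the bound on rounds.
- An informed scheme can run *Helm* with $\hat L_j=2L_j$ and $H=2$ held fixed. No alarm occurs, and the proof of Theorem 1 gives $\tilde O(r_j)$ contacts for edge $j$.
- Katyusha with uniform sampling is oblivious. For an average of $M$ convex $L'$-smooth losses and a $\mu$-strongly convex regularizer, it reaches expected error $\varepsilon$ with $O((M+\sqrt{ML'/\mu})\log(\Delta/\varepsilon))$ gradients [4]. Here $L'=M\mu r_1^2$, and Markov's inequality gives a valid scheme attaining (c).

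This establishes the table in Section 1, and it has three consequences.

**The gain from learning.** If two edges have demand $M$ and the rest have demand $1$, then *Helm* uses $\tilde O(M)$ contacts. Every oblivious scheme needs $\Omega(M^2)$.

**The price of learning.** We always have $\sum_jr_j\ge\max\{M,h^2\}\ge h\sqrt M$. So *Helm* is within a factor $\tilde O(\sqrt M)$ of the best informed scheme. This factor is unavoidable, up to logarithms, when $\sqrt M$ edges have demand $\sqrt M$ and the rest have demand $1$.

**Importance sampling needs its constants.** With known $L_j$, the methods of [4], [5] use $\tilde O(M+\sqrt{M\kappa})$ gradients. If $M^{1/3}$ edges have demand $M^{1/3}$ and the rest have demand $1$, this is $\tilde O(M)$. Every learner needs $\Omega(M^{4/3})$. The hard distribution depends on the scheme only through the dimension, so training an agent beforehand on independent tasks does not avoid the bound.

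## 5 Related Works

Aggregation frequencies in HFL were studied by Liu *et al.* in [3]. Qi *et al.* in [1] learn them at the cloud, and Temesgen *et al.* in [11] learn synchronization decisions at the clients. Zhang and Jaillet in [12] analyze prescribed, unequal communication rates for nonsmooth losses.

Unequal smoothness is well understood when the constants are known. Allen-Zhu in [4] and Lan and Zhou in [5] obtain rates in terms of the average constant. Allen-Zhu *et al.* in [6] and Nesterov and Stich in [7] obtain sums of square roots for coordinate methods.

Less is known for unknown constants. Liu *et al.* in [8] adapt accelerated variance reduction to a common constant. Borsos *et al.* in [13] learn sampling distributions with bandit methods. Chen *et al.* in [14] skip uploads from slowly varying workers, without acceleration. Carmon and Hinder in [15] determine the price of unknown distance and Lipschitz parameters in stochastic optimization. None of these works determines the cost of unknown individual smoothness.

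*Helm* builds on several earlier ideas. Its outer step is an accelerated proximal step in the manner of Monteiro and Svaiter [16] and Catalyst [17]. The shifted envelope comes from the augmented Lagrangian method [18]. The trial combines the anchors of Katyusha [4], nested variance reduction [19], and multiple momentum buffers [20]. What we add is the per-edge test (6), and the choice of $H$ that balances accepted steps against alarms.

Our lower bound uses Nesterov's chain [10]. Arjevani and Shamir in [21] split it between two machines, and Han *et al.* in [22] split it among many components. The flat regions and random directions follow Woodworth and Srebro [23]. Masking distant queries by a norm term follows Diakonikolas and Guzmán [24]. The term $Mh$ comes from also hiding the owner of each link.

## 6 Conclusion

In this paper, we have determined the cost of learning per-edge synchronization frequencies for smooth convex HFL, up to logarithmic factors. A learner pays for each edge as though its demand were at least the h-index of all demands, and *Helm* pays no more. The same theorems apply with devices in place of edges, and Theorem 1(c) then bounds the traffic of each cluster. We have not shown that this cluster bound is tight for every profile, and we have not optimized the logarithms. Nonconvex losses and noisy gradients remain open.
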